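# Effective Depth: An Average-Case Depth Separation for Wide Gaussian Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot architecture search scores a network at random weights, while the classical theorems on the power of depth use carefully designed weights. We determine how much depth a random vanilla convolutional network uses. The network has $L$ bias-free ReLU layers with $m$ channels and zero-padded $3\times3$ Gaussian filters. The resolution and an input density are fixed, $m\to\infty$, and $L$ is at most polynomial in $m$.

We show that, with high probability, a ReLU network of polynomial width and depth $O((1+L/m)\log^2m)$ reproduces the feature map on most inputs, with superpolynomially small relative error. This depth is optimal up to logarithmic factors if the resolution is at least $3\times3$ and $L/m\to\infty$. Attach a Gaussian linear head, shifted by one scalar to balance the two classes. Then no ReLU network of depth $\ell$ and width $s$ with $\ell\log(s+1)\le(\gamma-\varepsilon)L/m$ predicts the label with accuracy above $1/2+o(1)$. The constant $\gamma>0$ is explicit and tends to $1$ at high resolution. In this regime, the gradient of the normalized feature map at one random input determines the necessary depth up to logarithmic factors.

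## 1 Introduction

Zero-shot neural architecture search ranks networks without training them. Zen-NAS, by Lin et al. [1], reduces an architecture to a vanilla convolutional network, draws Gaussian weights, and measures the gradient of the feature map with respect to the input. The result, called the $\Phi$-score, serves as a proxy for expressivity. The motivation is that deep networks can represent functions which shallow networks cannot.

This motivation leaves a gap. The classical depth separations [2, 3] use special weights, and a zero-shot score sees only random ones. The evidence on random ReLU networks points the other way. Without tied weights they have few linear regions [6, 7], and at infinite width they map all inputs to nearly the same direction. Two questions follow. Does a random vanilla convolutional network need its depth? If so, does its gradient say how much depth it needs?

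We answer both questions for wide, bias-free, zero-padded networks of polynomial depth at a fixed resolution. Let $L$ be the depth and $m$ the number of channels. The depth that matters is $L/m$.

Both bounds come from the distance between two normalized inputs as they pass through the network. The ReLU pulls them together until the distance is of order $1/m$. Few neurons can then tell them apart, so many layers can be evaluated in parallel. Below that scale, weight sharing pushes the inputs apart again. Two exponentially close inputs therefore end up as far apart as two independent ones, and a shallow network cannot follow this.

Our contributions, in the setting above, are the following.

- **Compression.** With high probability, a network of polynomial width and depth $\lceil(1+L/m)\log^2m\rceil$ reproduces the feature map on most inputs. For $L\le m$ this depth is polylogarithmic.
- **Separation.** Suppose the resolution is at least $3\times3$ and $L/m\to\infty$. Then the balanced classifier on top of the random network is asymptotically uncorrelated with every ReLU network of polynomial width and depth $o(L/(m\log m))$.
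- **A zero-shot estimate.** Under the same conditions, a normalized form of the $\Phi$-score gives the necessary depth up to logarithmic factors.

## 2 Related Work

Depth separations for designed weights were proved by Telgarsky [2] and by Eldan and Shamir [3]. We use Telgarsky's observation that a shallow network oscillates only a few times along a line. Bounds on the maximal number of linear regions appear in [4] and, for convolutional networks, in [5].

For random weights, Hanin and Rolnick [6, 7] bound the expected number of regions by a polynomial in the number of neurons. They assume untied weights, together with conditions on the gradients and biases, and they expect similar results for convolutional networks. Our network lies outside their hypotheses, and it behaves very differently. The recent Kac–Rice analysis in [8] also excludes convolutions. Daniely, Srebro and Vardi [9] approximate random fully connected networks of bounded depth by polynomials.

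The closest earlier results find complicated behaviour in other random models. Poole et al. [10] use mean-field theory to show exponential expressivity for sigmoidal networks with large weights. Das et al. [11] and Agarwal et al. [12] prove hardness results for sign activations and normalized activations. In these models, inputs decorrelate already at infinite width, which the plain ReLU does not allow. Chatziafratis et al. [13] find chaos in random recurrent networks, whose weights are shared across depth. We know of no published result that determines the depth needed to approximate a standard Gaussian ReLU network.

Several of our tools are known. The infinite-width recursion for convolutions is from [14]. The role of $L/m$ is established in [15]. Finite-width corrections to the distance between two inputs were computed for fully connected networks by Jakub and Nica [16]; see also [17]. Deducing mixing of one realization from the motion of two points is an idea from stochastic flows [18]. Fixed-point and Newton iterations have been used to evaluate layers in parallel [19, 20]. Our compression is an iteration of this kind, restricted to neurons of uncertain sign, and we prove a bound on its number of rounds.

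## 3 Effective Depth of Vanilla Network

This section defines the model and the two quantities that we compare.

### 3.1 Notations

The set of pixels is $\Omega=\{1,\dots,H\}\times\{1,\dots,W\}$. A feature map $x$ assigns a vector of channels $x(p)$ to each pixel $p$. Inputs have $m_0$ channels and dimension $n_0=m_0HW$. They are drawn from a law $\mu$ that has a density, such as the Gaussian law used in [1].

Throughout, $H,W,m_0,\mu$ and an exponent $K\ge1$ are fixed. Limits are taken as
$$m\to\infty,\qquad 1\le L=L(m)\le m^K,$$
and we write $\tau=L/m$. Constants $C,c>0$ do not depend on $m$. The Euclidean norm is $\|\cdot\|$.

A *ReLU network of depth $\ell$ and width $s$* has $\ell$ hidden layers of at most $s$ neurons each, and an affine output. Its weights and biases are arbitrary, and skip connections are allowed.

### 3.2 Gaussian Vanilla Network

As in [1], the network computes
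$$x_0=x,\qquad x_t=[\theta_t*x_{t-1}]_+,\qquad f(x)=x_L .$$
Each convolution has $m$ output channels, $3\times3$ filters, stride one and zero padding. All weights are independent $\mathcal N(0,1)$ variables.

To obtain a classifier, pool the features to $P(x)=\sum_pf(x)(p)\in\mathbb R^m$ and draw an independent head $w\sim\mathcal N(0,I_m)$. For $b\in\mathbb R$, set
$$h_b(x)=\mathbb 1\big[(w-b\mathbf 1)\cdot P(x)>0\big].$$
Where $f(x)\ne0$, this compares the ratio $w\cdot P(x)/\mathbf 1\cdot P(x)$ with $b$. We set the ratio to zero elsewhere.

A shift is needed because the features of different inputs are nearly parallel. Let $b_*$ be a median of the ratio under $\mu$. We call $h_{b_*}$ the *balanced classifier*.

### 3.3 Effective Depth and Angular Score

**Definition 1 (Effective depth).** For $\alpha\in(1/2,1)$, let $\mathcal D_\alpha$ be the least depth of a ReLU network $g$ of width at most $m^{K+1}$ such that $\mu\{\mathbb 1[g>0]=h_{b_*}\}\ge\alpha$. The network $g$ may depend on all the weights of $f$ and on $w$.

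**Definition 2 (Angular score).** For one input $x\sim\mu$ and one draw of the weights, let
$$\mathcal Z=\log\Big\|\nabla_x\frac{f(x)}{\|f(x)\|}\Big\|_F .$$

For comparison, the score of [1] is $\Phi=\log\mathbb E\|\nabla_xf(x)\|_F$.

## 4 Compression and Separation

We first build a shallower network, then show that its depth is nearly optimal, and finally relate that depth to the angular score. The proofs are in the appendices.

### 4.1 From Depth $L$ to Depth $L/m$

---

**Algorithm 1: Compression**

**Input:** the weights of $f$. Write $Z_t$ for the convolution in layer $t$. Put
$$N=\lceil(1+\tau)\log^2m\rceil,\qquad \vartheta_t=\min\Big\{1,\ (\log m)^{3/4}\Big(\frac1t+\frac{\log m}m\Big)\Big\}.$$

1. Run $f$ on the all-ones image $y_0$. Let $y_t$ be its feature maps, and let $D_t$ be the diagonal matrix of gates $\mathbb 1[Z_ty_{t-1}>0]$.
2. Let $\mathcal U_t$ be the set of neurons at which $|Z_ty_{t-1}|$ is strictly less than $\vartheta_t$ times the standard deviation of that pre-activation given $y_{t-1}$. If $\vartheta_t=1$, let $\mathcal U_t$ contain all neurons of the layer.
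3. Let $R_t(x)$ equal $[Z_tx]_+-D_tZ_tx$ on $\mathcal U_t$, and zero elsewhere.
4. Set $x_t^{(0)}=0$ for all $t\ge0$. For $j=1,\dots,N$, set
$$x_0^{(j)}=x,\qquad x_t^{(j)}=D_tZ_tx_{t-1}^{(j)}+R_t\big(x_{t-1}^{(j-1)}\big).$$

**Output:** the map $\tilde f(x)=x_L^{(N)}$.

---

Each round of Step 4 needs only one hidden layer, because its nonlinear terms depend only on the previous round.

**Theorem 1 (Compression).** Let $H,W\ge1$. With probability $1-o(1)$ over the weights, $\tilde f$ is a ReLU network of depth $N$ and width at most $(m+L)\log^2m$, and
$$\mu\big\{x:\ \|\tilde f(x)-f(x)\|\le e^{-N/4}\|f(x)\|\big\}\ge1-o(1).$$

The case $H=W=1$ is a fully connected network. The compressed network need not be convolutional.

### 4.2 The Remaining Depth Is Necessary

The lower bound involves a constant that depends only on the resolution. Let $S=\{-1,0,1\}^2$, and let $A$ be the matrix on $\Omega$ with $A_{pq}=\mathbb 1[q-p\in S]$. Let $\lambda$ be its largest eigenvalue and $v$ its positive unit eigenvector. Explicitly,
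$$v_{(i,j)}\propto\sin\frac{\pi i}{H+1}\,\sin\frac{\pi j}{W+1}.$$
For $c\in[-1,1]$, define
$$J(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)\,c}{\pi},\qquad \psi(c)=\frac{3c\sqrt{1-c^2}+2(\pi-\arccos c)\,c^2}{2\pi}.$$
Let $(c_{pq})_{p\ne q}$ be the unique solution in $[-1,1]$ of
$$c_{pq}=\sum_{s\in S}\frac{\sqrt{v_{p+s}v_{q+s}}}{\lambda\sqrt{v_pv_q}}\;J(c_{p+s,q+s}). \tag{1}$$
Here and below, terms with a pixel outside $\Omega$ are omitted. With $\omega_p=v_p^2$, set
$$\Gamma=\sum_{p\ne q}\omega_p\omega_q\,\psi(c_{pq}),\qquad \beta=\sum_p\omega_p^2,\qquad \gamma=\Gamma-\beta .$$
The numbers $c_{pq}$ are the limiting correlations between pre-activations at different pixels. They are nonzero because the filters are shared. For a fully connected network, $\gamma=-1$.

**Theorem 2 (Separation).** Let $H,W\ge3$. Then $\gamma>0$, and $\gamma\to1$ as $\min(H,W)\to\infty$.

Now fix $H,W\ge3$ and $\varepsilon\in(0,\gamma)$, and suppose $\tau\to\infty$. Let $\mathcal G$ be the class of Borel functions $g:\mathbb R^{n_0}\to\{0,1\}$ that change value at most $e^{(\gamma-\varepsilon)\tau}$ times along each line parallel to the first coordinate axis. Then, in probability,
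$$\sup_{g\in\mathcal G}\ \sup_{b\in\mathbb R}\ \big|\operatorname{Cov}_\mu(g,h_b)\big|\to0\qquad\text{and}\qquad \mu\{h_{b_*}=1\}\to\tfrac12 .$$
In particular, with probability $1-o(1)$, every thresholded ReLU network of depth $\ell$ and width $s$ with
$$\ell\log(s+1)\le(\gamma-\varepsilon)\,L/m$$
agrees with the balanced classifier on at most a fraction $1/2+o(1)$ of the inputs.

For example, take $L=m^K$ with $K>2$. A network of depth $L^{1-2/K}$ then needs width $e^{\Omega(m)}$ to reach $51\%$ accuracy, although the target has size polynomial in $m$.

### 4.3 From $\Phi$-Score to Effective Depth

**Theorem 3.** Let $H,W\ge3$ and $\tau\to\infty$. Then $\mathcal Z/\tau\to\gamma$ in probability. For each fixed $\alpha\in(1/2,1)$, with probability $1-o(1)$,
$$\frac{\mathcal Z}{(K+2)\log m}\ \le\ \mathcal D_\alpha\ \le\ \frac2\gamma\,\mathcal Z\log^2m .$$

The normalization in Definition 2 is essential. Appendix E also shows that
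$$\Phi=\frac L2\log\frac{\lambda m}2+O(1+\tau). \tag{2}$$
The leading term of $\Phi$ is the growth of the output scale, and it increases with $m$. The angular score is of the order of the error term, and it decreases with $m$.

## 5 Conclusion

A wide Gaussian vanilla network, at a fixed resolution of at least $3\times3$ and with $m\ll L\le m^K$, has effective depth $L/m$ up to logarithmic factors. Depth separation therefore holds for typical weights of this architecture, and one Jacobian measures it.

The results are asymptotic in $m$ and concern networks at initialization. They do not cover residual links, Batch Normalization or strides, and they make no claim about accuracy after training. It remains open to remove the logarithmic gap and to let the resolution grow with $m$.

## Appendix A. Useful Theorems and Lemmas

### A.1 Conventions

From now on, each convolution $Z_t$ is multiplied by $\sqrt{2/(\lambda m)}$. This multiplies $f$ and $\tilde f$ by the same positive constant and does not affect the three theorems.

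For feature maps, put
$$\langle x,x'\rangle=\sum_pv_p\,x(p)\cdot x'(p),\qquad |x|^2=\langle x,x\rangle,\qquad \hat x=x/|x|.$$
This norm is equivalent to the Euclidean norm, uniformly in $m$.

For $\kappa\in(0,1]$, call $x\ne0$ *$\kappa$-spread* if $\|\hat x(p)\|^2\ge\kappa v_p$ for all $p$. Almost every input is $\kappa$-spread for some $\kappa$. Constants may depend on $\kappa$. To pass to $x\sim\mu$, we let $m\to\infty$ and then $\kappa\to0$.

For a fixed feature map $x$, the channels of $Z_tx$ are independent copies of $\sqrt{2/m}\,z_x$. Here $z_x$ is a centered Gaussian field on $\Omega$ that is linear in $x$. If $G_{pq}=x(p)\cdot x'(q)$, then
$$\operatorname{Cov}(z_x(p),z_{x'}(q))=(\mathcal AG)_{pq}:=\lambda^{-1}\sum_{s\in S}G_{p+s,q+s}.$$
Since $Av=\lambda v$,
$$\sum_pv_p\operatorname{Var}z_x(p)=|x|^2. \tag{3}$$

The operator $\mathcal A$ preserves the offset $q-p$. On the diagonal it acts as $A/\lambda$. The matrix $A$ is symmetric and primitive, so $(A/\lambda)^t\to vv^\top$. On every other offset, $\mathcal A$ acts as a proper principal submatrix of $A/\lambda$. By the Perron–Frobenius theorem, **$\mathcal A$ strictly contracts off-diagonal entries** in the Frobenius norm.

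### A.2 Standard Facts

**Bernstein's inequality** [22, Section 2.8]. An average of $m$ independent variables with sub-exponential norms at most $C$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-cmt^2}$.

**Freedman's inequality** [23]. Suppose a martingale starts at $0$, has increments bounded by $\delta$, and has total conditional variance at most $V$. Then its final absolute value is at least $1$ with probability at most $2\exp(-1/(2V+2\delta))$.

**Martingale invariance principle** [24, Theorem 7.1.4]. Consider martingales on $[0,B]$ that start at $0$ and whose jumps are bounded by constants tending to zero. If their predictable variations at each time $u$ tend to $\varsigma^2u$, they converge in law to $\varsigma$ times a Brownian motion.

**Gaussian integrals.** Let $z,\zeta,\zeta'$ be centered and jointly Gaussian, with $\operatorname{Var}z>0$. Symmetry gives
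$$2\,\mathbb E\big[\mathbb 1[z>0]\,\zeta\zeta'\big]=\mathbb E\,\zeta\zeta'. \tag{4}$$
For standard jointly Gaussian $\xi,\xi'$ with correlation $c$, the formulas of [21] give
$$2\,\mathbb E\,\xi_+\xi'_+=J(c),\qquad \mathbb E\,(\xi_+\xi'_+)^2-\mathbb P(\xi>0,\ \xi'>0)=\psi(c). \tag{5}$$
The function $J$ is increasing, convex and $1$-Lipschitz, with values in $[0,1]$. Also $J(c)>c$ for $c<1$.

### A.3 The Constant $\gamma$

**Lemma 1.** Equation (1) has a unique solution in $[-1,1]$, and this solution is nonnegative. If $H,W\ge3$, then $\gamma\ge0.08\,\beta>0$. Moreover $\gamma\to1$ as $\min(H,W)\to\infty$.

*Proof.* By Cauchy–Schwarz and $Av=\lambda v$, the coefficients in (1) sum to at most $1$. The right side therefore maps arrays with entries in $[-1,1]$ to arrays with entries in $[0,1]$. It is a contraction in the coordinates $\sqrt{v_pv_q}\,c_{pq}$. This proves the first claim.

*Positivity.* The sum of the coefficients in (1) is a product over the two axes. An axis on which $p$ and $q$ agree contributes $1$.

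Consider an axis of length $n\ge3$ on which their coordinates are $i$ and $i+1$. Put $s_j=\sin\frac{\pi j}{n+1}$ and $y=2\cos\frac\pi{n+1}\in[\sqrt2,2)$. This axis contributes
$$\frac{1+\sqrt{s_{i-1}/s_{i+1}}+\sqrt{s_{i+2}/s_i}}{1+y}.$$
We claim that this is at least $0.8$. By symmetry, assume $i\le n/2$. Recall that $s_j/j$ decreases in $j$.

- If $i=1$, the value is $(1+\sqrt{y^2-1})/(1+y)\ge0.8$.
- If $2\le i<n/2$, the two ratios are at least $1/3$ and $1$. The value is at least $(2+3^{-1/2})/3>0.8$.
- If $2\le i=n/2$, both ratios are at least $1/2$. The value is at least $(1+\sqrt2)/3>0.8$.

Convexity gives $J(c)\ge1/\pi+c/2$. Suppose the coefficients sum to at least $r$ for all pairs with a given offset. Then (1) shows that the smallest $c_{pq}$ with that offset is at least $r/(\pi(1-r/2))$. Taking $r=0.8$ gives $c_{pq}\ge0.42$ for the four axial neighbours. Taking $r=0.64$ gives $c_{pq}\ge0.29$ for the four diagonal neighbours.

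Next, $\psi(c)\ge\frac{3c}{2\pi}+\frac{c^2}2$ on $[0,1]$. With $c=\sin\phi$, this reduces to $3\cos\phi+2\phi\sin\phi\ge3$. That is equivalent to $\tan(\phi/2)\le\frac43\cdot\frac\phi2$, which holds because $\tan u\le4u/\pi$ on $[0,\pi/4]$. Hence $\psi(c_{pq})$ is at least $0.288$ for axial neighbours, at least $0.18$ for diagonal neighbours, and nonnegative for all pairs.

On one axis the weights are $\omega_i=(1-\cos\frac{2\pi i}{n+1})/(n+1)$. Therefore
$$\sum_i\omega_i^2=\frac3{2(n+1)},\qquad \sum_i\omega_i\omega_{i+1}=\frac{2+\cos\frac{2\pi}{n+1}}{2(n+1)}\ge\frac23\sum_i\omega_i^2 .$$
Keeping only the eight neighbours in $\Gamma$ gives
$$\Gamma\ge\big(4\cdot\tfrac23\cdot0.288+4\cdot\tfrac49\cdot0.18\big)\beta=1.088\,\beta .$$

*High resolution.* Let $c(R)$ be the infimum of $c_{pq}$ over all resolutions and all pairs at distance at least $R$ from the complement of $\Omega$. For such pixels, $v_{p+s}/v_p\ge(1-1/R)^2$. Since $\lambda\le9$, equation (1) gives
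$$c(R)\ge(1-1/R)^2J(c(R-1)).$$
The sequence $c(R)$ is nondecreasing, and its limit satisfies $c\ge J(c)$. Hence the limit is $1$.

For fixed $R$, the $\omega$-mass within distance $R$ of the boundary tends to zero. Since $\psi$ is continuous and $\psi(1)=1$, we get $\Gamma\to1$. Finally $\beta=9/(4(H+1)(W+1))\to0$. ∎

### A.4 The Infinite-Width Recursion

We describe a feature map $x$ and a direction $u$ by their joint Gram matrix $G$. Its blocks $G^{xx},G^{xu},G^{uu}$ are indexed by pairs of pixels.

Let $\mathcal K$ be the compact set of positive semidefinite matrices of this form with
$$\sum_pv_pG^{xx}_{pp}=\sum_pv_pG^{uu}_{pp}=1,\qquad G^{xx}_{pp}\ge\tfrac\kappa2v_p .$$
Let $\mathcal K_0\subset\mathcal K$ be the subset where $\sum_pv_pG^{xu}_{pp}=0$.

For $G\in\mathcal K$, draw $(z,\zeta)\sim\mathcal N(0,\mathcal AG)$, with $\mathcal A$ applied to each block. Let $\Psi(G)$ be the matrix of second moments of $\sqrt2\,(z_+,\ \mathbb 1[z>0]\zeta)$.

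By (4), $\Psi$ acts as $A/\lambda$ on the diagonal of each block. Hence it preserves $\mathcal K$ and $\mathcal K_0$. It is continuous because the variances of $z$ are bounded below.

**Lemma 2.** The iterates of $\Psi$ converge uniformly on $\mathcal K_0$ to a single matrix $G_*$, and $G_*^{uu}=\operatorname{diag}(v)$. Under $\mathcal N(0,\mathcal AG_*)$,
$$z(p)=\sqrt{v_p}\,\xi_p,\qquad \zeta(p)=\sqrt{v_p}\,\eta_p .$$
Here the $\xi_p$ are standard Gaussians with correlations $c_{pq}$, and the $\eta_p$ are independent standard Gaussians, independent of $\xi$.

*Proof.* The compact sets $\Psi^t(\mathcal K_0)$ decrease. Every point of their intersection lies on an orbit $(G_t)_{t\in\mathbb Z}$ in $\mathcal K_0$. It suffices to show that there is only one such orbit. We identify the blocks in turn, using boundedness as $t\to-\infty$.

Since $(A/\lambda)^t\to vv^\top$, the diagonals of the three blocks are $v$, $0$ and $v$ at all times.

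By (5), the correlations of $z$ then evolve by the contraction in (1). They therefore equal $c_{pq}$ at all times.

Next, $\zeta(q)$ is independent of $z(q)$. Gaussian integration by parts, conditionally on $z(q)$, gives
$$\Psi(G)^{xu}_{pq}=2\,\mathbb P\big(z(p)>0,\ z(q)>0\big)\,(\mathcal AG^{xu})_{pq}.$$
The factor in front is at most $1$. So the off-diagonal entries of $G^{xu}$ contract at each step, and must vanish.

Thus $\zeta$ is independent of $z$. The same formula now holds for the block $G^{uu}$, whose off-diagonal entries also vanish. This determines $\mathcal AG_t$, and hence $G_{t+1}$, for every $t$. ∎

## Appendix B. Two Inputs in One Network

Let $x,x'$ be $\kappa$-spread inputs with $\hat x\ne\hat x'$. They may depend on $m$, and all estimates below are uniform in them. Put
$$\rho_t=|\hat x'_t-\hat x_t|,\qquad u_t=(\hat x'_t-\hat x_t)/\rho_t,$$
and let $G_t$ be the Gram matrix of $(\hat x_t,u_t)$. Write $\mathbb E_t$ and $\operatorname{Var}_t$ for the mean and variance given the first $t-1$ layers.

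When discussing layer $t$, we abbreviate
$$\rho=\rho_{t-1},\qquad X=[Z_t\hat x_{t-1}]_+,\qquad X'=[Z_t\hat x'_{t-1}]_+,\qquad U=(X'-X)/\rho .$$
The Gaussian fields of $\hat x_{t-1},\hat x'_{t-1},u_{t-1}$ are $z,z',\zeta$, so that $z'=z+\rho\zeta$. The standard deviations of $z(p)$ and $z'(p)$ are $\sigma_p$ and $\sigma'_p$.

Consider the Gram entries of $(X,X',U)$ and the ratios $\|X(p)\|^2/\sigma_p^2$ and $\|X'(p)\|^2/\sigma_p'^2$. Each is an average over $m$ independent channels. The summands have bounded sub-exponential norms, by (3) and the bound $|z'_+-z_+|\le\rho|\zeta|$.

Call the layer *good* if all these averages are within $\delta=m^{-1/2}\log m$ of their means. By Bernstein's inequality, this fails with conditional probability at most $Ce^{-c\log^2m}$.

**In this appendix we condition each layer in turn on being good.** Since $L\le m^K$, this changes the law of the network by $o(1)$ in total variation. It changes the first two conditional moments of the averages by less than any power of $1/m$.

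**Lemma 3.** For large $m$, all $x_t,x'_t$ are $\kappa/2$-spread, and
$$\frac1{\rho_t}=\Big(\frac1{\rho_{t-1}}+r_t\Big)e^{-Y_t}, \tag{6}$$
where
$$0\le r_t\le C,\qquad |Y_t|\le C\delta,\qquad |\mathbb E_tY_t|+\mathbb E_tY_t^2\le C/m .$$
There is also a constant $\varsigma\ge0$, depending only on the resolution, with the following property. For every $\epsilon>0$ there is $T$ such that, for large $m$ and all $t>T$, each of
$$\rho_t,\quad \|G_t-G_*\|,\quad \Big|r_t-\frac1{3\pi}\Big|,\quad |m\,\mathbb E_tY_t-\gamma|,\quad |m\operatorname{Var}_tY_t-\varsigma^2|$$
is at most $\epsilon$.

*Proof.* **Step 1: pixel norms.** Put $q_t(p)=\|\hat x_t(p)\|^2$. On a good layer, $q_t=(1+O(\delta))(A/\lambda)q_{t-1}$ entrywise. Iterating over a fixed large number of layers shows that $q_t$ is arbitrarily close to $v$ for all $t$ beyond a constant. Before that time, $q_t\ge(1-o(1))\kappa v$. The same holds for $x'$. This proves the first assertion.

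**Step 2: the recursion.** Put
$$a=|X|^2,\qquad a'=|X'|^2,\qquad d=\tfrac12\langle X+X',U\rangle,\qquad k=|U|^2 .$$
Before conditioning, $a$ and $a'$ have mean $1$, by (3) and (4). Hence $d=(a'-a)/(2\rho)$ has mean $0$.

Let $\cos\alpha_p$ be the correlation of $z(p)$ and $z'(p)$, with $\alpha_p\in[0,\pi]$. By (3) and (5), the mean of $k$ is
$$\bar k=1-\frac2{\pi\rho^2}\sum_pv_p\sigma_p\sigma'_p\,(\sin\alpha_p-\alpha_p\cos\alpha_p). \tag{7}$$
Symmetry gives $\mathbb E(z'-z)^2\le4\,\mathbb E(z'_+-z_+)^2$ at each pixel, so $\bar k\ge1/2$. Step 1 gives $\alpha_p\le C\rho$, so $0\le1-\bar k\le C\rho$.

The identity $|X'-X|^2=(|X'|-|X|)^2+|X||X'|\rho_t^2$ becomes
$$\frac{\rho_t^2}{\rho^2}=\frac1{\sqrt{aa'}}\Big(k-\frac{4d^2}{(\sqrt a+\sqrt{a'})^2}\Big).$$
Define
$$r_t=\frac{\bar k^{-1/2}-1}\rho,\qquad Y_t=\log\frac{\rho_t}\rho-\frac12\log\bar k .$$
Then (6) holds and $0\le r_t\le C$. Put $\tilde a=a-1$, $\tilde a'=a'-1$ and $\tilde k=k/\bar k-1$. Taylor expansion gives
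$$Y_t=\frac{\tilde k}2-\frac{\tilde a+\tilde a'}4-\frac{\tilde k^2}4-\frac{d^2}{2\bar k}+\frac{\tilde a^2+\tilde a'^2}8+O(\delta^3). \tag{8}$$
Since $\delta^3=o(1/m)$, the general bounds on $Y_t$ follow.

**Step 3: the distance becomes small.** By (3),
$$\rho^2=\sum_pv_p\big[(\sigma_p-\sigma'_p)^2+2\sigma_p\sigma'_p(1-\cos\alpha_p)\big].$$
By Step 1, both $\sigma_p^2$ and $\sigma_p'^2$ are arbitrarily close to $v_p$ after a constant number of layers. From then on, $\rho\ge\epsilon/2$ forces $\alpha_p\ge c\epsilon$ for some $p$. By (7), $\bar k$ is then bounded away from $1$.

Thus $\rho$ decreases geometrically while it is at least $\epsilon/2$. At any step it grows by a factor of at most $e^{C\delta}$. Hence $\rho_t\le\epsilon$ for all $t$ beyond a constant.

**Step 4: the Gram matrix converges.** The definitions give
$$u_t=\frac\rho{\rho_t}\Big(\frac U{|X'|}-\frac{2d\,X}{|X||X'|(|X|+|X'|)}\Big)=(1+O(\rho+\delta))\,U+O(\delta)\,X. \tag{9}$$
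The quotient $(z'_+-z_+)/\rho$ differs from $\mathbb 1[z>0]\zeta$ by at most $|\zeta|$, and only where $|z|\le\rho|\zeta|$. Since $\sigma_p\ge c$, this difference tends to zero in $L^4$ as $\rho\to0$, uniformly over $\mathcal K$.

It follows that $\|G_t-\Psi(G_{t-1})\|$ is arbitrarily small when $\rho$ and $\delta$ are small. Also $\langle\hat x_t,u_t\rangle=-\rho_t/2$, so by compactness $G_t$ is close to $\mathcal K_0$.

By Lemma 2, choose $T_0$ such that $\Psi^{T_0}(\mathcal K_0)$ lies within $\epsilon/2$ of $G_*$. Apply Step 3 with a sufficiently small tolerance, and use the uniform continuity of $\Psi$ over the last $T_0$ layers. This gives $\|G_t-G_*\|\le\epsilon$ for all $t$ beyond a constant.

**Step 5: the constants.** Let $(\rho,G_{t-1})\to(0,G_*)$ and $m\to\infty$. By Lemma 2, $\alpha_p/\rho\to1$ and $\sigma_p\sigma'_p\to v_p$. Since $\sin\alpha-\alpha\cos\alpha\sim\alpha^3/3$, equation (7) gives $1-\bar k\sim2\rho/(3\pi)$. Hence $r_t\to1/(3\pi)$.

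Write $I_p=\mathbb 1[\xi_p>0]$. The single-channel summands of $a$ (and of $a'$), $k$ and $d$ converge jointly, with their second moments, to
$$a_*=2\sum_p\omega_pI_p\xi_p^2,\qquad k_*=2\sum_p\omega_pI_p\eta_p^2,\qquad d_*=2\sum_p\omega_pI_p\xi_p\eta_p .$$
Both $a_*$ and $k_*$ have mean $1$, and the terms with $p=q$ in their second moments agree. By (5),
$$\operatorname{Var}a_*-\operatorname{Var}k_*=4\Gamma .$$
Also $\operatorname{Var}d_*=2\beta$. Equation (8) now gives
$$m\,\mathbb E_tY_t\to\Gamma-\beta=\gamma,\qquad m\operatorname{Var}_tY_t\to\varsigma^2:=\tfrac14\operatorname{Var}(k_*-a_*). \qquad ∎$$

Put $\Sigma_t=Y_1+\dots+Y_t$. Solving (6) gives
$$\frac1{\rho_t}=\frac{e^{-\Sigma_t}}{\rho_0}+\sum_{j=1}^tr_j\,e^{-(\Sigma_t-\Sigma_{j-1})}. \tag{10}$$

**Lemma 4.**

(a) The quantity $\log(|x_L|/|x_0|)$ is $O(1+\tau)$ in probability.

(b) With probability $1-o(1)$, we have $\rho_{t-1}\le C\big(\frac1t+\frac{\log m}m\big)$ for all $1\le t\le L$.

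(c) If $\tau\to\infty$, then $\Sigma_L/\tau\to\gamma$ in probability.

(d) Suppose $\gamma>0$, $\tau\to\infty$, and $\rho_0\ge e^{-(\gamma-\epsilon)\tau}$ for a fixed $\epsilon>0$. Then $m\rho_L$ converges in law to
$$\Theta=3\pi\Big(\int_0^\infty e^{-\gamma u-\varsigma\mathcal B_u}\,du\Big)^{-1}\in(0,\infty),$$
where $\mathcal B$ is a standard Brownian motion. The limit does not depend on the inputs.

*Proof.* (a) The increments are $\frac12\log a$. Their conditional means and variances are $O(1/m)$. Apply Chebyshev's inequality.

(b) Let $M_t=\sum_{j\le t}(Y_j-\mathbb E_jY_j)$. Consider a window of at most $m/(C_1\log m)$ layers, where $C_1$ is a large constant. The drift of $\Sigma$ over the window is at most $1$. By Freedman's inequality, $M$ changes by more than $1$ with probability at most $2m^{-K-2}$.

There are at most $m^{K+1}$ windows. So, with probability $1-o(1)$, $\Sigma$ changes by at most $2$ over each of them. Since $r_j\ge c$ for $j>T$, equation (10) gives
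$$1/\rho_t\ge c\min(t-T,\ m/\log m).$$
For $t\le2T$, use $\rho_t\le2$.

(c) The total drift is $(\gamma+o(1))\tau$, and $\mathbb EM_L^2\le C\tau$.

(d) Divide (10) at $t=L$ by $m$. The first term tends to zero in probability, by (c).

Fix $B\ge1$. Apply Doob's inequality to $M$ on the last $2^{i+1}Bm$ layers, or on all layers if there are fewer, and sum over $i\ge0$. This gives
$$\mathbb P\Big(|M_L-M_{L-j}|>\frac{\gamma j}{6m}\ \text{ for some } Bm\le j\le L\Big)\le\sum_{i\ge0}\frac{C\,2^iB}{(2^iB)^2}\le\frac CB .$$
For these $j$ and large $m$, the drift over the last $j$ layers is at least $2\gamma j/(3m)$. So, outside the event above, $\Sigma_L-\Sigma_{L-j}\ge\gamma j/(2m)$. The corresponding terms contribute at most $Ce^{-\gamma B/2}$ to $1/(m\rho_L)$.

On the last $Bm$ layers, $r_t$, $m\mathbb E_tY_t$ and $m\operatorname{Var}_tY_t$ converge uniformly to their limits in Lemma 3. By the invariance principle and time reversal, the process $\Sigma_L-\Sigma_{L-\lfloor um\rfloor}$ on $[0,B]$ converges in law to $\gamma u+\varsigma\mathcal B_u$. The contribution of these layers therefore converges in law to
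$$\frac1{3\pi}\int_0^Be^{-\gamma u-\varsigma\mathcal B_u}\,du .$$
Now let $B\to\infty$. The full integral is finite almost surely because $\gamma>0$. ∎

We next pass from features to the classifier. Define
$$\varphi(x)=m^{3/2}\,\frac{w\cdot P(x)}{\mathbf 1\cdot P(x)},$$
with $\varphi(x)=0$ if $f(x)=0$.

**Lemma 5.** Under the assumptions of Lemma 4(d), $\varphi(x')-\varphi(x)$ converges in law to a variable $\Xi$ with $\mathbb P(\Xi=0)=0$. The law of $\Xi$ does not depend on the inputs. Moreover $\mathbf 1\cdot P(x)\ge c\sqrt m\,|x_L|$ with probability $1-o(1)$.

*Proof.* The ratio is invariant under scaling of the features. So let $P$, $P'$ and $Q$ be the sums over pixels of $\hat x_L$, $\hat x'_L$ and $u_L$. Then $P'=P+\rho_LQ$, and
$$\frac{P'}{\mathbf 1\cdot P'}-\frac P{\mathbf 1\cdot P}=\frac{\rho_L}{\mathbf 1\cdot P'}\Big(Q-\frac{\mathbf 1\cdot Q}{\mathbf 1\cdot P}\,P\Big). \tag{11}$$
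Lemmas 2 and 3 give $\|P\|=O(1)$ and $\|Q\|^2\to\sum_pv_p$.

By Chebyshev's inequality in the last layer, both $\mathbf 1\cdot P/\sqrt m$ and $\mathbf 1\cdot P'/\sqrt m$ tend to $\sum_p\sqrt{v_p/\pi}$ in probability. This proves the last assertion.

Similarly, $m^{-1/2}\,\mathbf 1\cdot\sum_pU(p)$ is an average over channels, with variance $O(1/m)$ and mean
$$\sum_p\frac{\sigma'_p-\sigma_p}{\sqrt\pi\,\rho}=\sum_p\frac{2\operatorname{Cov}(z(p),\zeta(p))+\rho\operatorname{Var}\zeta(p)}{\sqrt\pi\,(\sigma_p+\sigma'_p)}\to0 .$$
By (9), $\mathbf 1\cdot Q/\sqrt m\to0$ in probability.

The norm of (11) is therefore $(c_*+o(1))\rho_L/\sqrt m$, where $c_*>0$ depends only on the resolution. The head $w$ is an independent standard Gaussian vector. By Lemma 4(d), the limit $\Xi$ is $c_*\Theta$ times an independent standard Gaussian. ∎

## Appendix C. Proof of Theorem 1

We return to the unconditioned Gaussian law.

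**Size of the network.** A coordinate of $R_t$ in $\mathcal U_t$ equals $[Z_tx]_+$ if the reference gate is $0$, and $[-Z_tx]_+$ if it is $1$. It is therefore computed by a single ReLU.

Let hidden layer $j$ hold these coordinates of $R_t(x^{(j-1)}_{t-1})$ for all $t$, together with $[x]_+$ and $[-x]_+$. Every $x^{(j)}_t$ is a linear function of this layer. Thus $\tilde f$ has depth $N$ and width $2n_0+\sum_t|\mathcal U_t|$.

A neuron belongs to $\mathcal U_t$ with probability at most $\vartheta_t$, and
$$\sum_{t\le L}\vartheta_t\le C(1+\tau)(\log m)^{7/4}=o(N). \tag{12}$$
The bound on the width follows from Markov's inequality.

**Freezing the other gates changes nothing.** Fix a $\kappa$-spread input $x$, and define
$$\bar x_0=x,\qquad \bar x_t=D_tZ_t\bar x_{t-1}+R_t(\bar x_{t-1}).$$
This is the original network with all gates outside $\mathcal U_t$ frozen at their reference values. We claim that $\bar x_L=x_L$ with probability $1-o(1)$.

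This is clear if $\hat x=\hat y_0$. Otherwise, apply Appendix B to the pair $(y_0,x)$, decreasing $\kappa$ if necessary. With probability $1-o(1)$, the following hold in every layer:

- Lemma 4(b) bounds $\rho_{t-1}$.
- All reference standard deviations $\sigma_p$ are at least $c$.
- All values of $|\zeta|$ are at most $C\sqrt{\log m}$, by a union bound over the neurons.

In a layer with $\vartheta_t<1$, we then have, for large $m$,
$$|z'(p)-z(p)|\le C\sqrt{\log m}\,\Big(\frac1t+\frac{\log m}m\Big)<\vartheta_t\sigma_p .$$
So every neuron outside $\mathcal U_t$ has the same sign for $x$ as for $y_0$. The claim follows by induction on $t$.

**Convergence of the iteration.** Put $E_j(t)=\mathbb E\,|x_t^{(j)}-\bar x_t|^2$. All iterates at position $t-1$ are independent of $Z_t$. Condition on the first $t-1$ layers, and let $\zeta_j$ be the Gaussian field of $x^{(j)}_{t-1}-\bar x_{t-1}$.

For $j\ge1$, a coordinate of $x_t^{(j)}-\bar x_t$ has the form
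$$\sqrt{2/m}\,\big(D\zeta_j+\mathbb 1_{\mathcal U}\,\Delta\big),\qquad |\Delta|\le|\zeta_{j-1}|,$$
where $D$ is the reference gate. Moreover,
$$(D\zeta_j+\mathbb 1_{\mathcal U}\Delta)^2\le D\zeta_j^2+\mathbb 1_{\mathcal U}\,(\zeta_j^2+2\zeta_{j-1}^2).$$

By symmetry, $2\,\mathbb E\,D\zeta_j^2\le\operatorname{Var}\zeta_j$. We also have $\mathbb E\,\mathbb 1_{\mathcal U}\zeta_j^2\le\vartheta_t\operatorname{Var}\zeta_j$. This is trivial if $\vartheta_t=1$ or the reference variance is zero. Otherwise, write $\zeta_j$ as a multiple of the standardized reference pre-activation plus an independent Gaussian. The standardized variable has absolute value below $1$ on $\mathcal U$, and $\mathbb P(\mathcal U)\le\vartheta_t$.

Summing over the neurons and using (3) gives
$$E_j(t)\le(1+2\vartheta_t)E_j(t-1)+4\vartheta_tE_{j-1}(t-1).$$
Since $R_t(0)=0$, the same calculation gives $E_0(t)\le(1+6\vartheta_t)E_0(t-1)$.

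Hence $\sum_{j=0}^N2^jE_j(t)$ grows by a factor of at most $1+14\vartheta_t$ in layer $t$. Its initial value is $|x|^2$. By (12),
$$E_N(L)\le2^{-N}e^{o(N)}|x|^2 .$$
Markov's inequality gives $|\tilde f(x)-\bar x_L|\le e^{-N/3}|x|$ with probability $1-o(1)$, because $\log2>2/3$. By Lemma 4(a), $|x_L|\ge e^{-o(N)}|x|$ with probability $1-o(1)$.

So, for almost every $x$, the stated error bound fails with probability $o(1)$. Integrating over $\mu$ and applying Markov's inequality completes the proof. ∎

## Appendix D. Proof of Theorem 2

The claims about $\gamma$ are in Lemma 1. We show that $\varphi$ has nearly the same distribution on a typical tiny segment as on the whole input space.

**Two kinds of pairs.** Cut every line parallel to the first axis into half-open segments of length
$$\Lambda=e^{-(\gamma-\varepsilon/2)\tau},$$
using the same grid on all lines. Draw $x\sim\mu$ and let $I$ be its segment. Draw $x'$ from $\mu$ conditioned on $I$, independently of $x$ given $I$. Draw $x''\sim\mu$ independently of both.

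Since $\Lambda\to0$, the density of $\mu$ differs by $o(1)$ in $L^1$ from its average over segments. So the conditional law on $I$ is, on average, within $o(1)$ of the uniform law in total variation. In particular, $\|x-x'\|\ge e^{-\varepsilon\tau/8}\Lambda$ with probability $1-o(1)$.

Almost surely $x$ is not on the first axis. Hence $|\hat x-\hat x'|\ge e^{-(\gamma-\varepsilon/4)\tau}$ with probability $1-o(1)$. The same bound holds for the pair $(x,x'')$. By Lemma 5, over the joint randomness of the inputs and the network,
$$\varphi(x')-\varphi(x)\Rightarrow\Xi\qquad\text{and}\qquad\varphi(x'')-\varphi(x)\Rightarrow\Xi . \tag{13}$$

**Equidistribution.** Given the network and its head, let $\nu$ be the law of $\varphi(x)$, and let $\nu_I$ be its law given $I$. Then $\mathbb E_I\nu_I=\nu$.

Partition $\mathbb R$ into bins $B$ of length $\eta$, with an independent uniform shift. Two numbers that differ by $y$ lie in the same bin with probability $T_\eta(y)=[1-|y|/\eta]_+$. Put
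$$V=\mathbb E_I\sum_B\big(\nu_I(B)-\nu(B)\big)^2 .$$
Expanding the square and using (13) gives
$$\mathbb EV=\mathbb E\,T_\eta\big(\varphi(x')-\varphi(x)\big)-\mathbb E\,T_\eta\big(\varphi(x'')-\varphi(x)\big)\to0 .$$
Since $\max_B\nu(B)^2\le\sum_B\nu(B)^2$, we also have
$$\limsup_{m\to\infty}\ \mathbb E\max_B\nu(B)\le\big(\mathbb E\,T_\eta(\Xi)\big)^{1/2}. \tag{14}$$
The right side tends to zero as $\eta\to0$, because $\Xi$ has no atom at $0$.

Define
$$\mathcal E=\sup_y\ \mathbb E_I\big|\nu_I(y,\infty)-\nu(y,\infty)\big| .$$
A half-line is a union of bins and part of one further bin. At most $2R/\eta+2$ bins meet the interval of radius $R$ around $\varphi(x'')$. Apply Cauchy–Schwarz to these bins, and bound the remaining terms by their masses:
$$\mathcal E\le\sqrt{(2R/\eta+2)V}+2\,\nu\{y:|y-\varphi(x'')|>R\}+2\max_B\nu(B).$$
Take expectations. Let $m\to\infty$, and then let $R\to\infty$ and $\eta\to0$. By (13) and (14), $\mathbb E\,\mathcal E\to0$.

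**Comparison with $g$.** For $g\in\mathcal G$, let $\bar g(x)$ be the value of $g$ at the left endpoint of the segment containing $x$. On each line, $g$ and $\bar g$ differ on a set of length at most
$$e^{(\gamma-\varepsilon)\tau}\Lambda=e^{-\varepsilon\tau/2}.$$
Inside any fixed box, the set $\{g\ne\bar g\}$ therefore has Lebesgue measure $o(1)$. Since $\mu$ has a density, $\mu\{g\ne\bar g\}\to0$ uniformly over $\mathcal G$.

The function $\bar g$ depends only on $I$. Also $h_b=\mathbb 1[\varphi>m^{3/2}b]$ wherever $f\ne0$. Consequently
$$|\operatorname{Cov}_\mu(g,h_b)|\le\mathcal E+\mu\{g\ne\bar g\}+\mu\{f=0\}.$$
The last term tends to zero in probability, by Lemma 3 and Fubini's theorem. This proves the covariance statement.

By (14), the largest atom of $\nu$ tends to zero in probability. Hence $\mu\{h_{b_*}=1\}\to1/2$. Together with the covariance bound, this gives $\mu\{g=h_{b_*}\}=1/2+o(1)$ uniformly over $\mathcal G$.

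**ReLU networks.** Restrict a network of depth $\ell$ and width $s$ to a line. Each hidden layer divides each existing affine piece into at most $s+1$ pieces. The output is therefore continuous with at most $(s+1)^\ell$ pieces, as in [2]. Its thresholded value changes at most once on each closed piece. So the thresholded network belongs to $\mathcal G$ whenever $\ell\log(s+1)\le(\gamma-\varepsilon)\tau$. ∎

## Appendix E. Proof of Theorem 3 and Eq. (2)

**The angular score.** Fix a $\kappa$-spread input $x$ and a coordinate vector $e$. They are not parallel, because $x$ is nonzero at every pixel. Apply Appendix B to $x$ and $x'=x+\iota e$, for a small $\iota>0$. Then $\rho_0$ is within constant factors of $\iota$.

On good layers, $|\Sigma_L|$ and the sum in (10) are bounded by functions of $m$ that do not depend on $\iota$. So, for sufficiently small $\iota=\iota(m)$,
$$\log(\rho_L/\rho_0)=\Sigma_L+o(1).$$

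With probability $1-o(1)$, no pre-activation vanishes at $x$, and $f$ is linear near $x$. Decrease $\iota(m)$ further, so that $\rho_L/\iota$ is within a factor $2$ of $|\partial_e(f/|f|)(x)|$ with probability $1-o(1)$.

Lemma 4(c) is uniform in the pair of inputs. It follows that, in probability,
$$\log|\partial_e(f/|f|)(x)|=(\gamma+o(1))\tau .$$
There are only $n_0$ coordinate directions. Replacing the weighted norm by the Euclidean norm changes these derivatives by bounded factors. Hence $\mathcal Z/\tau\to\gamma$.

**Lower bound.** Suppose $\ell\le\mathcal Z/((K+2)\log m)$ and $s\le m^{K+1}$. Then
$$\ell\log(s+1)\le\Big(\frac{K+1}{K+2}+o(1)\Big)\gamma\tau .$$
Theorem 2, with $\varepsilon=\gamma/(2K+4)$, shows that no such network reaches accuracy $\alpha$.

**Upper bound.** Attach the pooling and the head $w-b_*\mathbf 1$ to the network $\tilde f$ of Theorem 1. With probability $1-o(1)$, its width is at most $m^{K+1}$ and its depth is
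$$N=(1+o(1))\,\tau\log^2m\le\frac2\gamma\,\mathcal Z\log^2m .$$

With probability $1-o(1)$ over the network and the input, we have $\|w\|\le2\sqrt m$ and, by Lemma 5, $\mathbf 1\cdot P(x)\ge c\sqrt m\,|x_L|$. A relative error $e^{-N/4}$ in the features then keeps this denominator positive, and changes $\varphi(x)$ by at most $Cm^{3/2}e^{-N/4}=o(1)$.

So, apart from a set of inputs of measure $o(1)$, the two classifiers can disagree only where $\varphi(x)$ is within $o(1)$ of $m^{3/2}b_*$. Such values lie in at most two bins. By (14), their measure tends to zero in probability. The accuracy is therefore $1-o(1)$, which exceeds $\alpha$. ∎

**Proof of Eq. (2).** The rescaling in Appendix A subtracts $\frac L2\log\frac{\lambda m}2$ from $\Phi$. It remains to show that the rescaled network has score $O(1+\tau)$.

For the upper bound, (3) and (4) give $\mathbb E|\partial_ef|^2\le|e|^2$ by induction over the layers. Hence $\mathbb E\|\nabla f\|_F\le C$.

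For the lower bound, homogeneity gives $f(x)=\nabla f(x)\,x$ almost everywhere. By Lemma 4(a),
$$\|\nabla f(x)\|_F\ge\|f(x)\|/\|x\|\ge e^{-C(1+\tau)}$$
with probability at least $1/2$. Taking expectations and logarithms gives (2). ∎
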